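\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, url}
\def\R{\mathbb{R}}
\def\Ea{\mathcal{E}_{\rm ave}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{A Short Proof That Average Control Energy\\
Need Not Be Supermodular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Olshevsky showed that the average control energy of a stable, symmetric
linear system need not be supermodular in the set of actuated variables.
We give a short proof. The counterexample is a weakly coupled ring of six
variables, and checking it comes down to the inequality
$\frac98-\frac56<\frac56-\frac12$.
\end{abstract}

\section{Introduction}

In the actuator selection problem, one picks a set $S$ of variables of a
linear system and gives each of them its own input, obtaining
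\[
\dot x_i=\sum_{j=1}^n a_{ij}x_j+
\begin{cases} u_i, & i\in S,\\ 0, & i\notin S.\end{cases}
\]
The aim is to find a small $S$ for which the system is cheap to steer. A
common measure of cost is the \emph{average control energy}, which is
proportional to the trace of the inverse of the controllability Gramian.

Standard guarantees for greedy selection require the cost to be
supermodular: a new actuator should never become more useful because others
were installed first. This property was asserted for average control energy
in \cite{scl}, and for a regularized version of it in \cite{trpj}.
Olshevsky \cite{ols} refuted both assertions, and the authors of \cite{scl}
gave a counterexample to their own claim in \cite{corr}.

The argument of \cite{ols} has two stages. The first builds a planar system
with five inputs from the failure of matrix squaring to be monotone. It is
verified by a computation with eleven-digit denominators, followed by a
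perturbation. The second stage, which gives the main result, embeds this
system into a symmetric one in $\R^6$ whose variables are actuated directly.
It uses a random orthogonal completion of the input matrix, a separation of
time scales, and the invertibility of Hilbert-type matrices.

Here we prove both results by shorter arguments, neither depending on the
other. For the main result we take six identical stable variables and couple
them weakly along a ring. To leading order the energy is then given by a
one-line formula, Eq.~(\ref{ring}) below, from which the violation can be
read off. No embedding, random choice, or separate controllability argument
is needed. For the planar result we give an exact example with small
integer Gramians.

Several ingredients have appeared before. Perturbing $-\frac12 I$, and
letting a single block dominate the trace of an inverse, are devices used in
\cite{ols}. Kim et al.\ \cite[Eq.~(2)]{kim} approximate control energy by
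keeping only the matrix $C$ of links from actuated to unactuated variables,
and obtain an expression in $(CC')^{-1}$. Our Lemma~\ref{weak} is a limiting
form of that approximation. Friedland and Gaubert \cite[Example~18]{fg}
showed that the trace of the inverse of a principal submatrix of a
$3\times3$ positive definite matrix need not be supermodular, and the sign
patterns that allow this are classified in \cite{col,jst}. Our contribution
is to combine these ideas in an example that needs almost no computation.
None of the cited results is assumed in the proofs.

Section~\ref{sec:def} fixes the definitions, Section~\ref{sec:counter}
gives the counterexamples, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

We write $I_k$ for the identity matrix of order $k$ (or $I$ when the order
is clear), $e_i$ for its $i$th column, and $1_k$ for the all-ones vector.
A prime denotes transposition, and $S^c$ is the complement of $S$. The
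submatrix of $M$ with rows in $R$ and columns in $S$ is $M[R,S]$. A matrix
is strictly stable if its spectrum lies in the open left half-plane.

\section{Basic definitions}\label{sec:def}

\subsection{Gramians and average control energy}

Let $A\in\R^{n\times n}$ be strictly stable and let $B\in\R^{n\times m}$.
The infinite-horizon controllability Gramian of $\dot x=Ax+Bu$ is
\[
W(A,B)=\int_0^\infty e^{At}BB'e^{A't}\,dt .
\]
It is the unique solution of the linear equation $AW+WA'+BB'=0$, so by
Cramer's rule it is continuous in $A$ on the set of strictly stable
matrices.

When $W=W(A,B)$ is invertible, the least energy $\int\|u\|_2^2\,dt$ needed
to steer from $0$ to $y$ with unlimited time is $y'W^{-1}y$. Averaging over
unit vectors $y$ gives the average control energy
\[
\Ea(A,B)=\frac1n\tr\left[W(A,B)^{-1}\right].
\]
When $W$ is singular, we set $\Ea(A,B)=+\infty$.

\subsection{Actuator selection}

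For $S\subset\{1,\dots,m\}$, let $B(S)$ consist of the columns of $B$
indexed by $S$. Once $A$ and $B$ are fixed, we abbreviate $W(A,B(S))$ to
$W(S)$ and $\Ea(A,B(S))$ to $\Ea(S)$. The definition of the Gramian gives
$W(S)=\sum_{i\in S}W(\{i\})$. Direct actuation of variables is the case
$B=I_n$.

\subsection{Supermodular set functions}

A set function $f$ with values in $\R\cup\{+\infty\}$ is supermodular if
\begin{equation}\label{smod}
f(S_1)-f(S_1\cup\{a\})\ \ge\ f(S_2)-f(S_2\cup\{a\})
\end{equation}
whenever $S_1\subset S_2$, $a\notin S_2$, and all four values are finite.
Thus, as in \cite{ols}, a counterexample may not exploit infinite energies.

\section{Average Control Energy Need Not Be Supermodular}
\label{sec:counter}

\subsection{A counterexample in the plane}

We start with Theorem~1 of \cite{ols}, in which the input matrix may be
chosen freely.

\begin{theorem}\label{first}
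There are a strictly stable $A\in\R^{2\times2}$ and a $B\in\R^{2\times5}$
for which $\Ea(S)$ is finite on every nonempty $S$ and is not supermodular.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{first}]
Take
\[
A=\begin{pmatrix}-\frac12&0\\0&-1\end{pmatrix},\quad
B=\begin{pmatrix}1&-1&1&-1&1\\4&4&12&12&1\end{pmatrix}.
\]
A single column $(p,q)'$ has Gramian
\[
\begin{pmatrix}p^2&2pq/3\\2pq/3&q^2/2\end{pmatrix},
\]
with determinant $p^2q^2/18$. Since $B$ has no zero entry, $W(S)$ is
positive definite for every nonempty $S$.

The Gramians of $\{1,2\}$, of $\{1,2,3\}$ and $\{1,2,4\}$, and of
$\{1,2,3,4\}$ are
\[
\begin{pmatrix}2&0\\0&16\end{pmatrix},\quad
\begin{pmatrix}3&\pm8\\ \pm8&88\end{pmatrix},\quad
\begin{pmatrix}4&0\\0&160\end{pmatrix}.
\]
Their inverses have traces $\frac9{16}$, $\frac{91}{200}$ and
$\frac{41}{160}$. Since
\[
\frac9{16}-\frac{91}{200}=\frac{86}{800}
<\frac{159}{800}=\frac{91}{200}-\frac{41}{160},
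\]
Eq.~(\ref{smod}) fails for $S_1=\{1,2\}$, $S_2=\{1,2,3\}$, $a=4$.
\end{proof}

\noindent{\bf Remark:} The third and fourth columns are mirror images.
Either one alone creates an off-diagonal entry in the Gramian, which wastes
part of its benefit, and whichever is added second cancels that entry. The
fifth column serves only to match the dimensions in \cite{ols}.

\subsection{A counterexample for direct variable actuation}

We come to the main result, Theorem~2 of \cite{ols}.

\begin{theorem}\label{second}
There is a symmetric, strictly stable $A\in\R^{6\times6}$ for which
$\Ea(A,I_6(S))$ is not supermodular in $S$.
\end{theorem}

We first compute the energy of a weakly coupled system to leading order.

\begin{lemma}\label{weak}
Let $N\in\R^{n\times n}$ and $A_\epsilon=-\frac12I+\epsilon N$. Let $S$ be
a nonempty proper subset of $\{1,\dots,n\}$, put $C=N[S^c,S]$, and suppose
$CC'$ is invertible. Then for all small $\epsilon>0$ the matrix
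$A_\epsilon$ is strictly stable and $W_\epsilon=W(A_\epsilon,I_n(S))$ is
invertible. Moreover,
\[
\lim_{\epsilon\to0}\ \epsilon^2\tr\left[W_\epsilon^{-1}\right]
=\tr\left[(CC')^{-1}\right].
\]
\end{lemma}

\begin{proof}
Stability holds because the eigenvalues of $A_\epsilon$ tend to $-\frac12$.
List the variables in $S$ first, and rescale the others using
$D=\diag(I_{|S|},\epsilon I_{|S^c|})$. As $\epsilon\to0$,
\begin{align*}
D^{-1}A_\epsilon D&=-\tfrac12I+
\begin{pmatrix}\epsilon N[S,S]&\epsilon^2N[S,S^c]\\
C&\epsilon N[S^c,S^c]\end{pmatrix}\\
&\to-\tfrac12I+\begin{pmatrix}0&0\\C&0\end{pmatrix}=:F .
\end{align*}
The last block matrix squares to zero, so $F$ is strictly stable and
\[
e^{Ft}I_n(S)=e^{-t/2}\begin{pmatrix}I\\tC\end{pmatrix}.
\]
Since $D^{-1}I_n(S)=I_n(S)$, the matrix
$G_\epsilon=D^{-1}W_\epsilon D^{-1}$ equals
$W(D^{-1}A_\epsilon D,I_n(S))$. By continuity it converges to
\[
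G=\int_0^\infty e^{-t}\begin{pmatrix}I&tC'\\tC&t^2CC'\end{pmatrix}dt
=\begin{pmatrix}I&C'\\C&2CC'\end{pmatrix}.
\]
The Schur complement of the upper left block is $CC'$. Hence $G$ is
invertible, and the lower right block of $G^{-1}$ is $(CC')^{-1}$. It
follows that $G_\epsilon$ and $W_\epsilon$ are invertible for small
$\epsilon$. Finally, $\epsilon D^{-1}\to\diag(0,I)$, so
\[
\epsilon^2W_\epsilon^{-1}
=(\epsilon D^{-1})G_\epsilon^{-1}(\epsilon D^{-1})
\to\diag\left(0,(CC')^{-1}\right).
\]
Taking traces completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Take $A=-\frac12I+\epsilon N$, where $N$ is the symmetric adjacency matrix
of a weighted ring:
\[
N=\begin{pmatrix}
0&2&0&0&0&1\\
2&0&2&0&0&0\\
0&2&0&2&0&0\\
0&0&2&0&2&0\\
0&0&0&2&0&1\\
1&0&0&0&1&0
\end{pmatrix}.
\]
Each even variable $i$ is joined to both of its neighbors with the same
weight $d_i$, where $d_2=d_4=2$ and $d_6=1$.

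Suppose $S$ contains the odd variables and omits $k\ge1$ of the even ones,
and let $C=N[S^c,S]$. Every omitted variable has two neighbors in $S$, and
any two omitted variables share exactly one neighbor. Therefore
\[
CC'=\Lambda\,(I_k+1_k1_k')\,\Lambda,\qquad
\Lambda=\diag(d_i)_{i\in S^c}.
\]
The middle factor has inverse $I_k-\frac1{k+1}1_k1_k'$, whose diagonal
entries all equal $\frac k{k+1}$. By Lemma~\ref{weak}, for small $\epsilon$
the matrix $A$ is strictly stable and $\Ea(S)$ is finite, and
\begin{equation}\label{ring}
\lim_{\epsilon\to0}\ 6\epsilon^2\,\Ea(S)
=\frac k{k+1}\sum_{i\in S^c}\frac1{d_i^2}.
\end{equation}
For $S^c=\{2,4,6\}$, $\{2,6\}$, $\{4,6\}$ and $\{6\}$, the right-hand side
equals $\frac98$, $\frac56$, $\frac56$ and $\frac12$, respectively. Since
\[
\frac98-\frac56=\frac7{24}<\frac8{24}=\frac56-\frac12,
\]
Eq.~(\ref{smod}) fails for $S_1=\{1,3,5\}$, $S_2=\{1,2,3,5\}$ and $a=4$
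whenever $\epsilon>0$ is small enough.
\end{proof}

\subsection{Motivation for the proof of Theorem \ref{second}}

Eq.~(\ref{ring}) explains the choice of weights. Variable $6$ is the most
weakly attached, so it contributes the largest term. As variables $2$ and
$4$ are actuated, this term falls from $\frac34$ to $\frac23$ to $\frac12$.
Because $k/(k+1)$ is strictly concave, the second drop exceeds the first.
It remains only to make $d_2$ and $d_4$ large enough that the other terms
cannot reverse the comparison, and the value $2$ suffices.

The same calculation has two extensions, which are not needed for the
theorems.

\smallskip
\noindent{\bf Remark:} The ring works for every finite horizon $T>0$. If
the Gramian is integrated over $[0,T]$, the Schur complement in
Lemma~\ref{weak} becomes $(m_2-m_1^2/m_0)\,CC'$, where
$m_j=\int_0^Tt^je^{-t}dt$. The scalar factor does not depend on $S$ and is
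positive by the Cauchy--Schwarz inequality, so the violation remains. Being
strict, it also persists when $W$ is replaced by $W+\delta I$ for small
$\delta>0$, which is the regularization used in \cite{trpj}.

\smallskip
\noindent{\bf Remark:} It is stated without proof in \cite{ols} that five
variables suffice. In fact, with five variables Eq.~(\ref{smod}) can fail
by an arbitrarily large factor. For $r>0$, take
\[
A=-\tfrac12I-e_5e_5'+\epsilon\begin{pmatrix}0&M'\\M&0\end{pmatrix},\quad
M=\begin{pmatrix}r&0\\r&r\\4&0\end{pmatrix},
\]
and let $\{1,2\}\subset S\subset\{1,2,3,4\}$. In the proof of
Lemma~\ref{weak}, the extra damping replaces $t$ by $1-e^{-t}$ in the last
row of $tC$. Under the probability density $e^{-t}$, these two functions
have variances $1$ and $\frac1{12}$ and covariance $\frac14$. The Schur
complement is $CC'$ with its entries multiplied by the corresponding
variances and covariances. It is therefore $Q[S^c,S^c]$, where
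\[
Q=\begin{pmatrix}r^2&r^2&r\\r^2&2r^2&r\\r&r&4/3\end{pmatrix}
\]
is positive definite and indexed by $3,4,5$. For $S^c=\{3,4,5\}$,
$\{3,5\}$, $\{4,5\}$ and $\{5\}$, the inverse of the Schur complement has
trace
\[
3+\frac6{r^2},\qquad 3+\frac4{r^2},\qquad \frac65+\frac4{5r^2},\qquad
\frac34 .
\]
So, in the limit $\epsilon\to0$, actuating variable $4$ lowers
$5\epsilon^2\Ea(S)$ by $2/r^2$ at $S=\{1,2\}$, and by more than $9/20$ at
$S=\{1,2,3\}$. The ratio of these savings is unbounded as $r\to\infty$.

\section{Conclusion}\label{sec:concl}

Under weak coupling, average control energy is governed by the inverse of
the Gram matrix of the links into the unactuated variables. On a ring of six
variables this inverse is explicit, and the failure of supermodularity comes
from the concavity of $k/(k+1)$. The failure therefore occurs even in sparse
symmetric networks with identical nodes and nonnegative couplings. Our
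examples do not settle the question, raised in \cite{ols}, of how well
actuator selection under this cost can be approximated in polynomial time.

\end{document}
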